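# STEER: Polynomial-Time Personalized Reward Modeling from Logarithmically Many Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Pluralistic reward models such as PAL describe each user as a convex combination of $K$ shared prototypes. PAL's generalization bound asks for order $K$ comparisons per user and concerns the global minimizer of a non-convex objective. We determine how few comparisons suffice when the shared model must be learned efficiently. Our algorithm, STEER, comes within $\varepsilon$ of the best $K$-prototype model using $O(\log K/\varepsilon^{2+\gamma})$ comparisons per user, for any fixed $\gamma>0$. Its running time and number of training users are **polynomial in the dimension, $K$ and $1/\varepsilon$**. It needs no separation, diversity or realizability condition. We also identify the price of the remaining slack. With $\Lambda\log K/\varepsilon^2$ comparisons per user, the statistical query complexity of training is

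$$K^{\Theta(\log(1/\varepsilon)/\log\Lambda)},$$

up to polynomial factors. The optimal sample size $\Theta(\log K/\varepsilon^2)$ thus costs quasi-polynomial resources in this model. The upper bound extends to unknown user-specific links, nonlinear prototypes, and users who arrive in an arbitrary order.

## 1 Introduction

People disagree about which outputs of a generative model are good, and each person will answer only a few questions. A personalized reward model must therefore learn most of what it knows about one user from other users. The PAL framework of Chen et al. (2025) learns $K$ shared prototypes and fits only a vector of mixture weights for each user.

For linear maps and items uniform on the sphere in $\mathbb R^D$, Chen et al. bound the excess risk on a new user by

$$\tilde O\Big(\sqrt{(D^2+DK^2)/N}+\sqrt{K/m}\Big),$$

where $N$ training users each answer $m$ comparisons. Under this bound, representing more kinds of people requires proportionally more work from every annotator.

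Statistically, $\log K$ can replace $K$ in the second term. Maurer et al. (2013) show this for sparse coding, again by minimizing a non-convex objective. Efficient methods that learn the span of the prototypes pay for its dimension. Algorithms for finite mixtures do not close the gap, since an $\varepsilon$-net of the convex hull can have $K^{\Omega(1/\varepsilon^2)}$ points.

> **Goal:** Determine how many comparisons each user must provide when the prototypes are unknown and training must be efficient.

**Our Contributions.**

1. We give a **polynomial-time algorithm with logarithmic per-user sample complexity** (Theorem 1, Corollary 2). One trained model competes with every set of prototypes simultaneously.

2. We prove a **matching tradeoff between comparisons and computation** (Theorem 3). Order $\log K/\varepsilon^2$ comparisons are necessary for any method. Statistical query algorithms of polynomial cost need an additional factor $\varepsilon^{-\Omega(1)}$.

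3. We handle **unknown user-specific links and nonlinear prototypes** (Theorem 4, Corollary 5). This covers PAL-B, which Chen et al. recommend as a default but do not analyze.

4. We give a **continual version** for arbitrary sequences of users (Corollary 6), addressing a direction that Chen et al. leave open.

**Background.** A query $x=(\mathbf x_l,\mathbf x_r;\mathbf x_c)$ consists of two outputs and a context. A user's preference probability is a monotone *link* applied to a score difference $\sum_k w_kf_k(x)$, where $\mathbf w\in\Delta^{K-1}$ belongs to the user. Up to sign conventions, the prototype scores are

$$
\begin{aligned}
\text{linear PAL-A:}\quad & f_k(x)=\langle \mathbf M,\mathbf x_l\mathbf x_l^\top-\mathbf x_r\mathbf x_r^\top\rangle+\langle \mathbf Q_k,\mathbf x_l-\mathbf x_r\rangle,\\
\text{PAL-B:}\quad & f_k(x)=\langle f(\mathbf x_l)-f(\mathbf x_r),g_k(\mathbf x_c)\rangle .
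\end{aligned}
$$

In PAL-B, the maps $f$ and $g_k$ are networks with unit-norm outputs.

## 2 STEER: Personalization without Recovering the Prototypes

A user $u$ is a distribution $P_u$ over queries $x$ and answers $y\in\{\pm1\}$. That user's comparisons are i.i.d. draws from $P_u$. A population $\eta$ is a distribution over users. We are given a feature map $\phi(x)\in\mathbb R^p$.

**Assumption 1.** Every user satisfies $\mathbb E_{P_u}[\phi(x)\phi(x)^\top]\preceq I$.

A *prototype* is a function $f=\langle\theta,\phi\rangle$ with $\|\theta\|\le1$ and $|f|\le1$ almost surely under every user.

If the platform draws everyone's queries from one known distribution with finite second moments, whitening $\phi$ gives Assumption 1. The condition $\|\theta\|\le1$ then follows from $|f|\le1$. An important case is a uniformly sampled *pool* of $p$ queries, with $\phi(x)=\sqrt p\,e_x$. There, **every** function from the pool to $[-1,1]$ is a prototype.

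The loss $\ell(s,y)$ is convex and $1$-Lipschitz in $s\in[-1,1]$. Logistic and hinge loss both qualify, and other ranges are handled by rescaling. Write $R_u(f)=\mathbb E_{P_u}\ell(f(x),y)$.

A *personalization rule* maps $m$ comparisons from $u$ to a predictor $\hat f_u$ with values in $[-1,1]$. Its excess risk against a set $F$ of prototypes is

$$\mathcal E(F)=\mathbb E\Big[R_u(\hat f_u)-\min_{f\in\operatorname{conv}F}R_u(f)\Big],$$

where the expectation is over $u\sim\eta$ and that user's comparisons. We assume nothing about how users answer.

**The idea.** Process a user's comparisons one at a time, and record the regret against a fixed reward function at each step. Suppose that, over random users, these regrets behave like fair coins up to moments of order $t$. Then an average regret above $\varepsilon$ has probability about $(t/(m\varepsilon^2))^{t/2}$, which permits a union bound over $K$ prototypes. STEER enforces this moment condition for all reward functions at once, so it never has to find the prototypes.

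### 2.1 Learning from Diverse Preferences

**One comparison.** Let $d=p+1$. Given $a=(a_0,a')\in\mathbb R^d$ and a query $x$, set $c_\pm=(a_0\pm\langle a',\phi(x)\rangle)/2$ and predict

$$s(a,x)=\frac{[c_+]_+-[c_-]_+}{[c_+]_++[c_-]_+},$$

with $0/0=0$. After seeing $y$, let $g\in[-1,1]$ be a subgradient of $\ell(\cdot,y)$ at $s=s(a,x)$. Put $\rho_\pm=g\cdot(s\mp1)$ if $c_\pm>0$, and $\rho_\pm=2$ otherwise. Record

$$Z(a,x,y)=\tfrac14\big(\rho_++\rho_-,\ (\rho_+-\rho_-)\phi(x)\big).\tag{1}$$

**One user.** Fix an even $t$ with $2\le t\le m$. Let $\mathcal S$ be the family of nonempty subsets of $[m]$ of size at most $t$, and let $H=|\mathcal S|\le(em/t)^t$. Write $Z_S=\bigotimes_{i\in S}Z_i$, in increasing order of $i$.

A *policy* is a family of tensors $W_S\in(\mathbb R^d)^{\otimes|S|}$, $S\in\mathcal S$. At step $i$ it computes

$$a_i=\sum_{S:\max S=i}W_S(Z_{S\setminus\{i\}},\cdot),\qquad Z_i=Z(a_i,x_i,y_i).\tag{2}$$

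Its predictor for the user is $\frac1m\sum_i s(a_i,\cdot)$.

**Training.** Set

$$\alpha=(t/m)^{t/2},\qquad T=\lceil64H/\alpha^2\rceil,\qquad r=\lceil12t^2/\alpha^2\rceil .$$

We keep each $W_S$ in a small subspace $V_S$. The subspaces satisfy $V_\emptyset=\mathbb R$ and

$$V_S\subseteq U_S:=\mathbb R^d\otimes V_{S\setminus\{\min S\}}.$$

Initially $V_S=\{0\}$ and $W_S=0$ for $S\in\mathcal S$. Let $\mathcal F_i$ be generated by the user and their first $i$ comparisons. Define $\bar Z_S=\mathbb E[Z_S\mid\mathcal F_{\min S-1}]$, and write $\Pi$ for orthogonal projection.

Each of $T$ epochs performs the following steps. Expectations refer to the policy held at the start of the epoch.

- **Grow the subspaces.** For each $S$, in increasing order of size, estimate
$$C_S=\mathbb E\big[(\Pi_{U_S}\bar Z_S)(\Pi_{U_S}\bar Z_S)^\top\big]$$
by a symmetric operator on $U_S$, within $1/r$ in operator norm. Add its top $r$ eigenvectors to $V_S$, or all of them if there are fewer.
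- **Measure the bias.** For each $S$, estimate $M_S=\Pi_{V_S}\mathbb EZ_S$ by some $\hat M_S\in V_S$, within distance $1/T$.
- **Update.** Replace every $W_S$ by $W_S+\hat M_S$.

Lemma A.2 implements these steps with $2m$ comparisons per training user, without storing any full tensor.

### 2.2 Seen versus Unseen Users

For an unseen user, we run the $T$ epoch policies on the same $m$ comparisons and average their predictors. A user who arrives during training is served by the policy of the current epoch.

## 3 Sample and Computational Complexity of Personalization

By *cost* we mean the number of training users plus the number of arithmetic operations for training and personalization. Evaluations of $\phi$ and of subgradients count as single operations. Logarithms are natural, and proofs appear in the appendices.

### 3.1 Theoretical Guarantees

**Generalization for unseen users.**

**Theorem 1. (Unseen user generalization)** *Under Assumption 1, STEER has cost $\operatorname{poly}(p,(em/t)^t,1/\delta)$, for a polynomial of absolute degree. With probability at least $1-\delta$ over training, simultaneously for every $K$ and every set $F$ of $K$ prototypes,*

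$$\mathcal E(F)\le4K^{1/t}\sqrt{t/m}.$$

The algorithm controls moments of order $t$, yet the exponent of $p$ does not grow with $t$. We can therefore afford $t$ of order $\log K$.

**Corollary 2.** *Let $K\ge2$, $\varepsilon\in(0,1)$ and $\Lambda\ge4096$. For a suitable $t$, taking $m=\lceil\Lambda\log K/\varepsilon^2\rceil$ gives $\mathcal E(F)\le\varepsilon$ at cost*

$$\operatorname{poly}(p,K,\Lambda,1/\varepsilon,1/\delta)\cdot K^{O(\log(1/\varepsilon)/\log\Lambda)}.$$

*In particular, for every fixed $\gamma>0$, polynomial cost is attained with $m=O(\log K/\varepsilon^{2+\gamma})$.*

Under the scaling of Chen et al., scores have constant variance but a range that grows with $D$. Remark A.4 covers this setting with $O_\gamma(\log^{3+\gamma}(K/\varepsilon)/\varepsilon^{2+\gamma})$ comparisons per user.

**Optimality.** A *statistical query* (SQ) learner (Kearns, 1998) adaptively chooses $Q$ functions from users to $[-1,1]$. It receives each population mean within tolerance $\tau$, and then outputs a personalization rule. We allow queries to depend on the user's entire distribution, and we put no computational limit on the rule. STEER has an SQ implementation in which $Q$ and $1/\tau$ obey the same cost bound (Lemma A.2).

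**Theorem 3. (Matching lower bounds)** *There is an absolute constant $c>0$ such that the following holds. Let $\varepsilon\le c$, $K\ge\varepsilon^{-2}$ and $m\le\Lambda\log K/\varepsilon^2$. Consider the logistic loss on a pool of a suitable size $p=O((1+\Lambda\log K)/\varepsilon)$.*

*(a) If $\Lambda\le c$, there are a population and $K$ prototypes against which every personalization rule has excess risk greater than $\varepsilon$.*

*(b) If $2\le\Lambda\le K^c$, any SQ learner that guarantees expected excess risk at most $\varepsilon$, for all populations and all sets of $K$ prototypes, has*

$$\max\{Q,1/\tau\}\ge K^{c\log(1/\varepsilon)/\log\Lambda}.$$

The exponents in Corollary 2 and Theorem 3(b) agree up to a constant factor. For example, when $\varepsilon=K^{-1/2}$, reaching the optimal sample size within a large constant costs $K^{\Theta(\log K)}$. The hard populations consist of ordinary Bradley–Terry users.

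### 3.2 Unknown Links, Nonlinear Rewards and Changing Populations

**Unknown links.** PAL lets every user have a different link. Write $\pi_u(x)=\Pr_u(y=1\mid x)$.

**Theorem 4. (Link-agnostic learning)** *Fix $\gamma>0$, and let $K\ge2$, $L\ge1$ and $\varepsilon\in(0,1)$. Suppose Assumption 1 holds and $\pi_u=h_u\circ f_u$. Here $f_u$ lies in the convex hull of $K$ shared prototypes, and $h_u:[-1,1]\to[0,1]$ is unknown, nondecreasing and $L$-Lipschitz. There is an algorithm of cost $\operatorname{poly}_\gamma(p,K,L/\varepsilon,1/\delta)$ that uses $O_\gamma((L/\varepsilon)^{2+\gamma}\log K)$ comparisons per user. With probability at least $1-\delta$, its rule satisfies*

$$\mathbb E(\hat\pi_u(x)-\pi_u(x))^2\le\varepsilon$$

*on a new user and a fresh query.*

**Nonlinear rewards.** Suppose the platform can draw a pool from a common query distribution $\mu$ and reuse it across users. Let $\mathcal G$ be a class of $[0,1]$-valued functions containing every $\pi_u$. Let $\mathfrak R_p(\mathcal G)$ be its expected Rademacher complexity on $p$ draws from $\mu$.

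**Corollary 5.** *In this setting, Theorem 4 holds for arbitrary prototypes $f_k$ with values in $[-1,1]$, with $p$ the pool size. After one least-squares fit over $\mathcal G$, the error on fresh queries from $\mu$ is at most $4\varepsilon+4\delta+8\mathfrak R_p(\mathcal G)$ in expectation.*

This covers PAL-B after halving its scores. The complexity of the networks affects the pool size, but not the number of comparisons per user. The only potentially non-convex step is the final fit of a single reward model.

**Seen users.** The last result removes the assumption that users are i.i.d.

**Corollary 6. (Continual personalization)** *Fix any sequence of $N$ users satisfying Assumption 1, where $N$ is known and exceeds a suitable $\operatorname{poly}(p,(em/t)^t,1/\delta)$. Each user can be served using only their own $m$ comparisons and at most $2m$ from each earlier user. For any $K$ prototypes chosen with knowledge of the whole sequence, the expected average excess risk is at most $4K^{1/t}\sqrt{t/m}+6\delta$.*

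## 4 Related Work

**Personalization and shared representations.** Canal et al. (2022) analyze a shared metric with unrestricted ideal points, and Chen et al. (2025) add prototypes. Maurer et al. (2013) obtain logarithmic dependence on dictionary size in the per-task term, without an efficient algorithm. Aliakbarpour et al. (2024) and Cai et al. (2026) study the statistical limits of learning a shared subspace. To our knowledge, no earlier polynomial-time algorithm attains logarithmic per-user complexity for an unknown convex hull.

**Learning from batches.** For mixtures of $K$ separated regressions, Kong et al. (2020a) use batches of size about $\sqrt K$, and Jain et al. (2023) relax their assumptions. Kong et al. (2020b) reach size about $tK^{1/t}$ with $K^{\Theta(t)}$ tasks, so logarithmic batches have quasi-polynomial cost. Diakonikolas et al. (2025) obtain a related tradeoff for list decoding. These works recover parameters, whereas we only predict.

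**Implicit moments.** Our nested subspaces follow Liu and Li (2022) and Diakonikolas and Kane (2024), and form a tensor train (Oseledets, 2011). Bakshi et al. (2025) use related compression in agnostic quantum learning. The mixture algorithms exploit moment tensors with few components; see also arXiv:2612.50967 for finite mixtures of regressions. Our tensors need not have low rank, and they change with the policy. We compress conditional expectations of the future instead, in the spirit of Kakade et al. (2023).

**Other tools.** The outer update is Blackwell's (1956) approachability algorithm, and (1) is a variant of regret matching (Hart and Mas-Colell, 2000). The objective resembles outcome indistinguishability (Dwork et al., 2021). Lemma A.3 is the usual argument for limited independence (Schmidt et al., 1995). Theorem 4 uses defensive forecasting (Vovk et al., 2005) and the monotonicity argument of Kalai and Sastry (2009); see also Gollakota et al. (2023). Moment matching and spherical designs are established tools for SQ lower bounds (Diakonikolas et al., 2017; 2023).

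## 5 Conclusions

A population described by $K$ unknown prototypes can be served in polynomial time with a per-user burden logarithmic in $K$. For SQ algorithms, we have characterized the tradeoff between this burden and training cost, up to a constant in the exponent.

STEER needs a large polynomial number of training users, more than the statistical bound of Chen et al. It outputs a personalization rule rather than explicit prototypes. Its guarantees are averages over users and require a convex loss or Lipschitz links. Reducing the number of users, and proving the lower bound outside the SQ model, remain open.

## Outline of the Appendices

Appendix A proves Theorem 1 and Corollary 2. Appendix B proves Theorem 3. Appendix C proves the results of Section 3.2.

## A Generalization for Unseen Users

**Additional notation.** We allow epoch $e$ to have its own population $\eta_e$. Let $\bar{\mathbb E}$ denote expectation over a uniform epoch $e$, a fresh user from $\eta_e$, and a run of that epoch's policy. Call a map $Z(a,x,y)\in\mathbb R^d$ *admissible* if, for all $a,x,y,u$,

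$$\langle a,Z(a,x,y)\rangle\le0,\qquad \mathbb E_{P_u}\big[Z(a,x,y)Z(a,x,y)^\top\big]\preceq I.\tag{3}$$

### A.1 Proof of Theorem 1

We first check that (1) is admissible. We have $\langle a,Z\rangle=(c_+\rho_++c_-\rho_-)/2$. The terms with $c_\pm>0$ sum to zero by the choice of $s$, and the remaining terms are nonpositive.

Since $|\rho_\pm|\le2$, Cauchy–Schwarz gives

$$\langle(v_0,v),Z\rangle^2\le\tfrac18(\rho_+^2+\rho_-^2)\big(v_0^2+\langle v,\phi\rangle^2\big)\le v_0^2+\langle v,\phi\rangle^2.$$

Assumption 1 now gives the second part of (3).

For a prototype $f_k=\langle\theta_k,\phi\rangle$, put $q_k=(1,\theta_k)/\sqrt2$. Then $\|q_k\|\le1$. Because $\rho_\pm\ge g(s\mp1)$ and $|f_k|\le1$,

$$2\sqrt2\,\langle q_k,Z\rangle=\frac{1+f_k(x)}2\rho_++\frac{1-f_k(x)}2\rho_-\ \ge\ g\,(s-f_k(x)).\tag{4}$$

The equality also shows that $|\langle q_k,Z\rangle|\le1$.

Let $f_u$ minimize $R_u$ over $\operatorname{conv}F$, and write $s_i=s(a_i,x_i)$. By Lemma A.2, all estimates are accurate with probability at least $1-\delta$, at the stated cost. On this event,

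$$
\begin{aligned}
\mathcal E(F)&\overset{(a)}\le\bar{\mathbb E}\,\frac1m\sum_i\big(\ell(s_i,y_i)-\ell(f_u(x_i),y_i)\big)\\
&\overset{(b)}\le2\sqrt2\ \bar{\mathbb E}\max_k\frac1m\sum_i\langle q_k,Z_i\rangle\\
&\overset{(c)}\le2\sqrt2\,(2K)^{1/t}\sqrt{t/m}\ \le\ 4K^{1/t}\sqrt{t/m}.
\end{aligned}
$$

Here (a) uses Jensen's inequality and the fact that $a_i$ depends only on earlier comparisons. Step (b) uses convexity and (4), and (c) uses Lemmas A.1 and A.3. The event does not depend on $F$. ∎

*Proof of Corollary 2.* Take $t=2\lceil2\log K/\log\Lambda\rceil$. Then $K^{2/t}\le\sqrt\Lambda$ and $t\le4\log K\le m$, so

$$16K^{2/t}t/m\le64\varepsilon^2/\sqrt\Lambda\le\varepsilon^2.$$

Also $em/t\le(\Lambda/\varepsilon)^2$ and $t\le4\log K/\log\Lambda+2$. Hence

$$(em/t)^t\le K^8(\Lambda/\varepsilon)^4K^{8\log(1/\varepsilon)/\log\Lambda}.$$

For the last claim, take $\Lambda=4096\,\varepsilon^{-\gamma}$. ∎

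### A.2 Key Lemmas

**Lemma A.1.** *Run the training procedure with any admissible map and any populations $\eta_1,\dots,\eta_T$. If all estimates have the required accuracy, then for every $\|q\|\le1$ and every $S\in\mathcal S$,*

$$\Big|\bar{\mathbb E}\prod_{i\in S}\langle q,Z_i\rangle\Big|\le\alpha.$$

*Proof.* **Conditional means are short.** Let $i=\max S$ and $S'=S\setminus\{i\}$. By (3),

$$\mathbb E[Z_SZ_S^\top\mid\mathcal F_{i-1}]\preceq Z_{S'}Z_{S'}^\top\otimes I.$$

Iterating gives

$$\mathbb E[Z_SZ_S^\top\mid\mathcal F_{\min S-1}]\preceq I.\tag{5}$$

By Jensen's inequality, $\langle v,\bar Z_S\rangle^2\le1$ for every unit vector $v$. Thus $\|\bar Z_S\|\le1$, and so $\operatorname{tr}C_S\le1$ and $\|M_S\|\le1$.

Fix an epoch and consider its subspaces after the growth step. The order of processing ensures that $U_S$ does not change after $S$ is treated. If $b\in U_S$ is orthogonal to $V_S$ and $\|b\|\le1$, Weyl's inequality gives

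$$\mathbb E\langle b,\bar Z_S\rangle^2=b^\top C_Sb\le\lambda_{r+1}(C_S)+2/r\le3/r.\tag{6}$$

When $\dim U_S\le r$, we have $b=0$ and the bound is trivial.

**Projection preserves product tests.** Write $S=\{i_1<\dots<i_j\}$ and $S_l=\{i_l,\dots,i_j\}$. Define

$$w_l=\Pi_{V_{S_l}}q^{\otimes(j-l+1)},\qquad w_{j+1}=1,\qquad b_l=q\otimes w_{l+1}-w_l.$$

The vector $q\otimes w_{l+1}$ is the projection of $q^{\otimes(j-l+1)}$ onto $U_{S_l}$. Therefore $b_l$ lies in $U_{S_l}$, is orthogonal to $V_{S_l}$, and has norm at most one. Telescoping,

$$q^{\otimes j}-w_1=\sum_{l=1}^jq^{\otimes(l-1)}\otimes b_l.$$

Pair this identity with $Z_S$, take expectations, and condition the $l$-th term on $\mathcal F_{i_l-1}$. We obtain

$$
\begin{aligned}
\Big|\mathbb E\langle q^{\otimes j},Z_S\rangle-\langle q^{\otimes j},M_S\rangle\Big|
&\le\sum_{l=1}^j\Big|\mathbb E\Big[\langle b_l,\bar Z_{S_l}\rangle\prod_{h<l}\langle q,Z_{i_h}\rangle\Big]\Big|\\
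&\le t\sqrt{3/r}\le\alpha/2,
\end{aligned}\tag{7}
$$

by Cauchy–Schwarz, (5) and (6).

**The projected biases cancel across epochs.** Since $W_S\in V_S$, equations (2) and (3) give

$$\sum_S\langle W_S,M_S\rangle=\mathbb E\sum_S\langle W_S,Z_S\rangle=\mathbb E\sum_i\langle a_i,Z_i\rangle\le0.$$

We always have $\|\hat M_S\|\le2$, and hence $\|W_S\|\le2T$. One update therefore increases $\sum_S\|W_S\|^2$ by at most

$$2\sum_S\langle W_S,\hat M_S-M_S\rangle+\sum_S\|\hat M_S\|^2\le8H.$$

The final $W_S$ is the sum of the $T$ estimates $\hat M_S^{(e)}$. Consequently,

$$\Big\|\frac1T\sum_eM_S^{(e)}\Big\|\le\sqrt{8H/T}+\frac1T\le4\sqrt{H/T}\le\alpha/2.$$

Averaging (7) over epochs completes the proof. ∎

**Lemma A.2.** *For any efficiently computable admissible map, training can be implemented at cost $\operatorname{poly}(d,(em/t)^t,1/\delta)$, using at most $2m$ comparisons per user. All estimates are accurate with probability at least $1-\delta$. There is also an SQ implementation with $Q,1/\tau\le\operatorname{poly}(d,(em/t)^t)$.*

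*Proof.* Throughout training, $\dim V_S\le Tr$ and $\dim U_S\le d_0:=dTr$.

**Estimation.** To estimate $C_S$, run the policy on a fresh user through step $\min S-1$. Continue this run twice, on disjoint sets of that user's remaining comparisons. Let $Y,Y'$ be the two values of $\Pi_{U_S}Z_S$. They are i.i.d. given $\mathcal F_{\min S-1}$, so (5) gives

$$\mathbb E\,YY'^\top=C_S,\qquad \mathbb E\|YY'^\top\|_F^2=\mathbb E\big(\mathbb E[\|Y\|^2\mid\mathcal F_{\min S-1}]\big)^2\le d_0^2.$$

Average over users and symmetrize. Similarly, $\Pi_{V_S}Z_S$ has mean $M_S$ and expected squared norm at most $d_0$.

There are $2HT$ estimates. By Chebyshev's inequality and a union bound, $\lceil2HTd_0^2(r+T)^2/\delta\rceil$ fresh users per estimate suffice.

**Computation.** Store an orthonormal basis of $V_S$ by its coordinates in the product basis of $\mathbb R^d\otimes V_{S\setminus\{\min S\}}$. When a subspace grows, extend its basis and pad earlier coordinates with zeros. Store $W_S$ in the basis of $V_S$.

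The coordinates of the projection of any product tensor are then obtained by $|S|$ matrix–vector products, starting from its last factor. To compute $a_i$, substitute each standard basis vector for that factor. All matrices have polynomial size.

**Statistical queries.** Each coordinate of each statistic has second moment at most $d_0^2$. Clipping it to $[-\Gamma,\Gamma]$ changes its mean by at most $d_0^2/\Gamma$. Query the conditional mean of the clipped coordinate given the user, divided by $\Gamma$. Polynomial $\Gamma$ and inverse-polynomial tolerance give the required accuracies. ∎

**Lemma A.3.** *For each $k\in[K]$, let $X_{k,1},\dots,X_{k,m}\in[-1,1]$ satisfy $|\mathbb E\prod_{i\in S}X_{k,i}|\le\beta$ for all $S\in\mathcal S$. Then*

$$\mathbb E\max_k\Big|\frac1m\sum_iX_{k,i}\Big|\le\big(K(\alpha+\beta)\big)^{1/t}.$$

*Proof.* Fix $k$. Given the $X_{k,i}$, draw independent signs $\sigma_i$ with means $X_{k,i}$. Since $t$ is even, Jensen's inequality gives $\mathbb E(\sum_iX_{k,i})^t\le\mathbb E(\sum_i\sigma_i)^t$.

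In the expansion of the right side, at most $(tm)^{t/2}$ index tuples have all multiplicities even. Every other tuple reduces to a product over some $S\in\mathcal S$ and contributes at most $\beta$. Thus $\mathbb E(\frac1m\sum_iX_{k,i})^t\le\alpha+\beta$. Sum over $k$ and apply Jensen's inequality again. ∎

**Remark A.4 (Unbounded scores).** Suppose the loss is $1$-Lipschitz on all of $\mathbb R$. The condition $|f_k|\le1$ can then be replaced by $\mathbb E_{P_u}(|f_k|-1)_+\le\alpha/t$ for every user, with $6$ in place of $4$ in Theorem 1.

To see this, clip $f_k$ to $[-1,1]$ in (4). Given the past, this changes $\langle q_k,Z_i\rangle$ by at most $\alpha/t$ in mean absolute value. Both versions have conditional mean absolute value at most one. Replacing factors one at a time therefore changes each moment in Lemma A.1 by at most $\alpha$. Apply Lemma A.3 with $\beta=2\alpha$. Finally, clipping changes each comparator's risk by at most $\alpha/t$.

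Now take linear PAL-A with items uniform on the sphere, $\|\mathbf M\|_F\le D$ and $\|\mathbf Q_k\|\le\sqrt D$. Scores are unchanged if $\mathbf M$ is replaced by its traceless part. Write a standard Gaussian vector as its length times an independent uniform direction. Gaussian moment bounds for linear and traceless quadratic forms then show that each score has $L^j$ norm $O(j)$, and hence exponential tails.

Whiten the features and divide the scores by $B$. Apply Corollary 2 to the loss $\ell(Bs,y)/B$ at accuracy $\varepsilon/B$. Since $\log(t/\alpha)=O_\gamma(\log(KB/\varepsilon))$, the tail condition holds for some $B=O_\gamma(\log(K/\varepsilon))$. This gives the sample size stated after Corollary 2.

## B Lower Bounds

### B.1 Proof of Theorem 3

**Construction.** Set

$$b=\lfloor1/(1000\varepsilon)\rfloor,\qquad n=\lceil C_1\Lambda\log K\rceil,\qquad p=bn,\qquad\kappa=\frac1{5\sqrt b},$$

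where $C_1=4\cdot10^6$. For sufficiently small $c$, we have $m\le b^2n$ and $\varepsilon^{-1/2}\le b\le\sqrt K/1000$.

Users are indexed by $\theta\in\mathbb S^{p-1}$. On query $x\in[p]$, user $\theta$ answers by the Bradley–Terry model with score $v(x)=\kappa\sqrt p\,\theta_x$. The mean answer is $\mu(x)=\tanh(v(x)/2)$. Define the *gain* of a predictor $s$ by

$$\log2-R_\theta(s)=\mathbb E_x\big[\mu s/2-\log\cosh(s/2)\big]\in[-1,1].$$

Split $\mathbb R^p$ into $b$ blocks of size $n$. Let $(\lambda_1,\dots,\lambda_b)$ be the block norms of a uniform unit vector. Independently, draw $c_1,\dots,c_b$ i.i.d. from a symmetric distribution $\nu$ on $\mathbb S^{n-1}$. For an orthogonal matrix $O$, let $\eta_O$ be the law of

$$\theta=O(\lambda_1c_1,\dots,\lambda_bc_b).$$

Suppose there are a finite set $\mathcal C\subset\mathbb S^{n-1}$ with $|\mathcal C|\le2\sqrt K$, and an odd map $c\mapsto\tilde c\in\mathcal C$ with $\|c-\tilde c\|\le0.1$ on the support of $\nu$. Let $F_O$ consist of the zero function and the functions

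$$f_{l,c}(x)=\operatorname{clip}_{[-1,1]}\Big(\tfrac{\sqrt p}5\,\big(O(e_l\otimes c)\big)_x\Big),\qquad l\in[b],\ c\in\mathcal C.$$

These are at most $K$ prototypes.

For Haar-distributed $O$, Lemma B.1 shows that the best mixture has expected gain at least $0.09\kappa^2$. For uniform $\theta$, Lemma B.2 shows that every fixed rule has expected gain at most $0.015\kappa^2$. The difference is

$$0.075\kappa^2=0.003/b\ge3\varepsilon.\tag{8}$$

**Part (a).** Take $\nu$ uniform, so that every $\eta_O$ is uniform. Take $\mathcal C$ to be a symmetrized $0.1$-net, of size at most $2\cdot21^n$. Define the rounding on one point of each antipodal pair and extend it oddly. For $\Lambda,\varepsilon\le c$, we have $21^n\le\sqrt K$. Choose $O$ for which the comparator's gain is at least its average, and apply (8).

**Part (b).** Let $t$ be the largest even integer at most $c_2\log K/\log\Lambda$, for a small absolute constant $c_2$. If $c\le c_2/10$, then $8\le t\le n$ and $t\ge c_2\log K/(2\log\Lambda)$. For sufficiently small $c_2$,

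$$\log\binom{n+t}t\le t\log\frac{2en}t\le\frac{c_2\log K}{\log\Lambda}\Big(2\log\Lambda+\log\frac{8eC_1}{c_2}\Big)\le\frac12\log K.$$

By Carathéodory's theorem, some distribution on at most $\binom{n+t}t$ points of $\mathbb S^{n-1}$ matches the uniform moments through degree $t$. Let $\nu$ be its symmetrization, let $\mathcal C$ be the support of $\nu$, and put $\tilde c=c$.

Expectations of monomials factor over blocks given the $\lambda_l$. Hence $(\lambda_1c_1,\dots,\lambda_bc_b)$ matches the uniform moments on $\mathbb S^{p-1}$ through degree $t$.

Let the oracle return the mean under uniform $\theta$ whenever that answer is valid, and the true mean otherwise. Fix the learner's random seed. The run that receives only uniform means determines $Q$ queries and a rule, none of which depends on $O$.

By Lemma B.3 and Chebyshev's inequality, the actual run differs from this one with probability at most $Q\tau^{-2}(t/p)^{t/2}$. Averaged over $O$, the user is uniform. By (8), the expected excess risk is therefore at least

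$$3\varepsilon-2Q\tau^{-2}(t/p)^{t/2}.$$

This remains true after averaging over the seed. An excess risk guarantee of $\varepsilon$ forces

$$Q/\tau^2\ge\varepsilon(p/t)^{t/2}\ge\varepsilon b^{t/2}\ge\varepsilon^{-t/8}.$$

Thus $\max\{Q,1/\tau\}\ge\varepsilon^{-t/24}$, which proves the claim. ∎

### B.2 Key Lemmas

We repeatedly use that $G=\sqrt p\,\theta_1$, for uniform $\theta$, satisfies $\mathbb EG^2=1$ and $\mathbb EG^4\le3$.

**Lemma B.1.** *For Haar $O$ and $\theta\sim\eta_O$, the best element of $\operatorname{conv}F_O$ has expected gain at least $0.09\kappa^2$.*

*Proof.* Let $s=\sum_l(\lambda_l/\sqrt b)f_{l,\tilde c_l}$. The weights sum to at most one, and the remainder goes to the zero prototype. We have

$$s-v=\kappa\sum_l\lambda_l\Delta_l,\qquad \Delta_l=5f_{l,\tilde c_l}(x)-\sqrt p\,\big(O(e_l\otimes c_l)\big)_x.$$

Each $\Delta_l$ is odd in $c_l$. Given $O$, $\lambda$ and $x$, these terms are therefore independent and centered. They are also independent of $\lambda$.

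Take $L^2$ norms over all the randomness. Using $(|G|-5)_+\le G^2/20$,

$$\|\Delta_l\|_2\le\sqrt3/20+0.1\le0.2.$$

Since $\sum_l\lambda_l^2=1$, it follows that $\|s-v\|_2\le0.2\kappa$.

Next, $\|v\|_2=\kappa$ and $|2\mu-v|\le v^2/4$. As $\kappa\le1/5$, we get $\|2\mu-v\|_2\le0.1\kappa$. Finally, $\log\cosh(s/2)\le s^2/8$, so the expected gain is at least

$$\tfrac18\big(\|2\mu\|_2^2-\|s-2\mu\|_2^2\big)\ge\tfrac18(0.81-0.09)\kappa^2=0.09\kappa^2.\qquad∎$$

**Lemma B.2.** *For uniform $\theta$, every rule has expected gain at most $3m\kappa^4/(8p)\le0.015\kappa^2$.*

*Proof.* Reveal the magnitudes of all coordinates of $\theta$, and condition on the queries. The signs $\xi_x$ of the coordinates remain independent and uniform. Let $m_x$ count the appearances of query $x$, and let $\bar\xi_x$ be the posterior mean of $\xi_x$.

Write $J(z)$ for the KL divergence of a sign with mean $z$ from a fair sign. Then $z^2/2\le J(z)\le z^2$. The answers to $x$ are independent given $\xi_x$, so their mutual information with $\xi_x$ is at most $m_xJ(\mu(x))$. This information equals $\mathbb EJ(\bar\xi_x)$. Hence $\mathbb E\bar\xi_x^2\le2m_x\mu(x)^2$.

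The best posterior gain at $x$ is at most $J(|\mu(x)|\bar\xi_x)\le\mu(x)^2\bar\xi_x^2$. The expected gain is therefore at most

$$2\frac mp\,\mathbb E\mu^4\le2\frac mp\cdot\frac{3\kappa^4}{16}.$$

The last claim follows from $m\kappa^2/p\le1/25$. ∎

**Lemma B.3.** *Let $p\ge3$ and let $t$ be even. Suppose $\theta_0\in\mathbb S^{p-1}$ matches the uniform moments through degree $t$. For every measurable $\psi:\mathbb S^{p-1}\to[-1,1]$ with uniform mean $\bar\psi$, and Haar $O$,*

$$\mathbb E_O\big(\mathbb E_{\theta_0}\psi(O\theta_0)-\bar\psi\big)^2\le(t/p)^{t/2}.$$

*Proof.* Let $\psi_j$ be the degree-$j$ harmonic component of $\psi$. Let $P_j$ be the Gegenbauer polynomial for $\mathbb S^{p-1}$, normalized by $P_j(1)=1$. We use the following forms of the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2):

$$\mathbb E_O\,\psi(O\theta)\psi(O\theta')=\sum_{j\ge0}\|\psi_j\|_2^2P_j(\langle\theta,\theta'\rangle),\qquad P_j(z)=\mathbb E\big(z+\mathrm i\sqrt{1-z^2}\,\omega\big)^j.$$

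Here $\omega$ is a coordinate of a uniform point on $\mathbb S^{p-2}$.

Let $z$ be the inner product of two independent copies of $\theta_0$. The variance in question is $\sum_{j\ge1}\|\psi_j\|_2^2\,\mathbb EP_j(z)$. Moment matching makes the terms with $j\le t$ vanish. For $j>t$,

$$|P_j(z)|\le\mathbb E_\omega\big(z^2+(1-z^2)\omega^2\big)^{t/2}.$$

The right side is a polynomial in $z$ of degree at most $t$. Its mean can therefore be computed under the uniform law, where it equals

$$\mathbb E(\theta_1^2+\theta_2^2)^{t/2}=\prod_{i=0}^{t/2-1}\frac{2+2i}{p+2i}\le(t/p)^{t/2}.$$

Since $\sum_j\|\psi_j\|_2^2\le1$, the lemma follows. ∎

## C Proofs of the Extensions

### C.1 Proof of Theorem 4

We run the same training procedure with a different admissible map.

**Calibration features.** Choose the least $J$ such that $n:=2^J-1\ge10L/\varepsilon$. For $i\in\{0,\dots,n\}$, define the unit vector

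$$\chi(i/n)=(J+1)^{-1/2}(\mathbf 1\{i\in I\})_I,$$

where $I$ ranges over the dyadic intervals of $\{0,\dots,n\}$. Interpolate linearly, so that $\|\chi(z)\|\le1$ on $[0,1]$.

For $0\le j\le n$, let $g_j$ be the linear interpolant of $i/n\mapsto\mathbf 1\{i\ge j\}$. Every suffix is a disjoint union of at most $J+1$ dyadic intervals. Thus $g_j=(J+1)\langle q'_j,\chi\rangle$ for some $\|q'_j\|\le1$.

**The admissible map.** Given $a$ and $x$, let $A(z)=\langle a,(\phi(x),\chi(z))\rangle$. Predict $z=0$ if $A(0)\le0$. Otherwise predict $z=1$ if $A(1)\ge0$. In the remaining case, predict the smallest root of the piecewise linear function $A$. With $Y=(1+y)/2$, set

$$Z=(Y-z)(\phi(x),\chi(z))/\sqrt2.$$

In every case $(Y-z)A(z)\le0$. Moreover, $\langle(v,v'),Z\rangle^2\le\langle v,\phi\rangle^2+\|v'\|^2$. Hence (3) holds.

Apply Lemmas A.1 and A.3 to the vectors $(\theta_k,0)$ and $(0,q'_j)$. Put $K'=K+n+1$ and $\Delta=K'^{1/t}\sqrt{t/m}$. Then

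$$
\begin{aligned}
\bar{\mathbb E}\max_k\Big|\frac1m\sum_i(Y_i-z_i)f_k(x_i)\Big|&\le2\Delta,\\
\bar{\mathbb E}\max_j\Big|\frac1m\sum_i(Y_i-z_i)g_j(z_i)\Big|&\le2(J+1)\Delta.
\end{aligned}\tag{9}
$$

**Using monotonicity.** Extend $h_u$ to a nondecreasing $L$-Lipschitz map from $[-2,2]$ onto $[0,1]$. Choose $G_u(i/n)\in h_u^{-1}(i/n)$ and interpolate linearly. Then $G_u$ is nondecreasing and $|h_u(G_u(z))-z|\le1/n$. It is a linear combination of the $g_j$ whose coefficients have absolute sum at most $6$.

For $v\in[-1,1]$ and $z'=h_u(G_u(z))$, monotonicity and the Lipschitz bound give

$$(h_u(v)-z')^2\le L\,(h_u(v)-z')(v-G_u(z)).$$

Replacing $z'$ by $z$, and using $|v-G_u(z)|\le3$, yields

$$(h_u(v)-z)^2\le L\,(h_u(v)-z)(v-G_u(z))+5L/n.$$

Substitute $v=f_u(x_i)$ and $z=z_i$. Since $z_i$ is chosen before $Y_i$ is seen, we may replace $h_u(v)$ on the right by $Y_i$ in expectation. By (9),

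$$\bar{\mathbb E}\,\frac1m\sum_i(\pi_u(x_i)-z_i)^2\le14L(J+1)\Delta+\varepsilon/2.$$

Choose $m$ and $t$ as in Corollary 2, with parameters $K'$, $\varepsilon'=\varepsilon/(7L(J+1))$ and $\Lambda=4096(\varepsilon')^{-\gamma/2}$. Then $4\Delta\le\varepsilon'$, so the right side is at most $\varepsilon$. The sample size and cost are as claimed.

Let $\hat\pi_u$ be the average of the prediction functions over steps and epochs. Jensen's inequality completes the proof. ∎

### C.2 Proof of Corollary 5

Condition on the pool and apply Theorem 4 with $\phi(x)=\sqrt p\,e_x$ on its indices. Let $\hat g\in\mathcal G$ be a least-squares fit to $\hat\pi_u$ on the pool. Since $\pi_u\in\mathcal G$,

$$\|\hat g-\pi_u\|_{\rm pool}^2\le4\|\hat\pi_u-\pi_u\|_{\rm pool}^2.$$

The right side has expectation at most $4(\varepsilon+\delta)$. Symmetrization and contraction give

$$\mathbb E\sup_{g,g'\in\mathcal G}\big(\|g-g'\|_\mu^2-\|g-g'\|_{\rm pool}^2\big)\le8\mathfrak R_p(\mathcal G).$$

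Adding the two bounds proves the claim. ∎

### C.3 Proof of Corollary 6

Let $n_0$ be the number of training users needed per epoch. Divide the sequence into $T$ consecutive blocks of size $\lfloor N/T\rfloor\ge Tn_0^2/\delta$, and let $\eta_e$ be uniform on block $e$. Serve that block with the policy of epoch $e$, which depends only on earlier blocks.

Before each block, sample $n_0$ of its positions with replacement. Store $2m$ comparisons from these users, and perform the epoch's update when the block ends. Except with probability $\delta$, no position is sampled twice in any block. The process can then be coupled exactly to training on independent draws from the $\eta_e$.

With probability at least $1-2\delta$, the resulting policies therefore satisfy Lemma A.1. The inequalities in Section A.1 bound their excess risk, averaged over the blocks, by $4K^{1/t}\sqrt{t/m}$.

Excess risk never exceeds $2$. The failure event thus contributes at most $4\delta$, and the fewer than $T$ leftover users contribute at most $2\delta$. ∎
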